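# The Price of Limited Adaptivity in Experimental Design for Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal design for a logistic model depends on the unknown parameter, so design-based bandit algorithms begin with a warmup that locates the parameter roughly. We determine how the cost of this warmup depends on the number of sampling stages. Let the parameter have norm at most $S=\log\kappa$ in dimension $d$. On every arm set, $r$ stages cost at most $e^{O(\Phi)}$ times as much as the best fully sequential method, up to a factor polynomial in $S$ and in the logarithm of the number of arms, where
$$\Phi=\min\Big\{\frac{S}{\sqrt r},\ \Big(\frac{S^2\log 2d}{r}\Big)^{1/3}\Big\}.$$
We prove a matching lower bound $e^{\Omega(\Phi)}$ for $d\ge S^5$. In smaller dimensions we determine the exponent up to logarithmic factors. In particular, $\tilde\Theta(\min\{d,\log^2\kappa\})$ stages are necessary and sufficient to match sequential sampling. In polynomial dimension, a single stage loses a factor $\exp(\tilde\Theta(\log^{2/3}\kappa))$. We also compare with an oracle that knows the true parameter. Here the best possible worst-case ratio is $\kappa^{1/2+o(1)}$, and in polynomial dimension one stage already attains it.

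## 1 Introduction

Experimental design is a basic tool for linear bandits. Whatever the arm set in $\mathbb R^d$, one fixed sampling distribution predicts every mean reward to constant accuracy from $\tilde O(d)$ samples (Kiefer and Wolfowitz 1960). This distribution can be computed before any data arrive, so the samples can be collected in one batch.

With binary rewards, the standard model gives arm $x$ the success probability $\mu(x^\top\theta_*)$, where $\mu(z)=1/(1+e^{-z})$. The information in one pull now depends on $\theta_*$. If $\|\theta_*\|\le S$, it can be of order $1/\kappa$, where $\kappa=e^S$. This factor multiplied the first regret bounds (Filippi et al. 2010), and later work moved it to lower-order terms (Faury et al. 2020; Abeille et al. 2021). For design-based algorithms it creates a circularity, since one must know the parameter to know which arms reveal it.

Mason, Jun and Jain (2022) isolated this difficulty as the *warmup* problem: estimate every logit $x^\top\theta_*$ to within one. They proposed two solutions. Their naive warmup has one stage and takes $O(\kappa d^2)$ samples in the worst case. Their WAR algorithm is sequential and comes much closer to an oracle design in experiments, but its total cost was bounded only for $d=1$.

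How much of the difference between such methods is due to adaptivity? The question matters whenever each stage takes time, as in clinical trials and online experiments. Asymptotic theory does not answer it, because one pilot stage suffices once the sample is large enough (e.g., Chaudhuri et al. 2015). The issue is how large the pilot must be. We make the following contributions, and review further related work in the supplement.

**A warmup for any number of stages** (Section 2). We propose WILT (Warmup In a Lookahead Tree). On every arm set, its cost with $r$ stages is within $e^{3\Phi}$ of the worst-case cost of the oracle design, up to polylogarithmic factors in $\kappa$ and the number of arms. When $\log d=o(S)$, even one stage loses only $\kappa^{o(1)}$.

**Matching lower bounds** (Section 3). Both terms of $\Phi$ are necessary, including the factor $\log d$. We also give arm sets on which a sequential warmup needs $\mathrm{poly}(S)$ samples, while every $r$-stage warmup needs $\exp(\Omega((S^2/r)^{1/3}))$. These bounds hold for all sampling rules and all estimators.

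**Individual instances and other criteria** (Section 4). Against the oracle design at the true parameter, the optimal worst-case ratio is $\sqrt\kappa$, up to polylogarithmic factors. We also give guarantees for fixed designs, and lower bounds on pilot sizes, that apply to D-, A-, E- and G-optimality alike.

## 2 Multi-Stage Warmup for Logistic Bandits

Let $\mathcal X$ be a set of $K$ nonzero vectors that span $\mathbb R^d$ and have norm at most one. Each pull of $x$ returns an independent $\mathrm{Bernoulli}(\mu(x^\top\theta_*))$ reward. An *$r$-stage procedure with budget $n$* makes at most $n$ pulls in at most $r$ batches. It chooses each batch using earlier batches and its own randomness. At the end it returns an estimate $\hat\theta$ or abstains. We call the estimate *accurate* if $\max_{x\in\mathcal X}|x^\top(\hat\theta-\theta_*)|\le1$.

**Notations.** Throughout, $S\ge2$, and $\mathbb B_S$ is the Euclidean ball of radius $S$. Designs are probability distributions on $\mathcal X$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We use repeatedly that $\dot\mu$ is even, decreases on $[0,\infty)$, and satisfies
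$$e^{-|t|}\dot\mu(u)\le\dot\mu(u+t)\le e^{|t|}\dot\mu(u),\qquad \tfrac14e^{-|u|}\le\dot\mu(u)\le e^{-|u|}.\tag{1}$$

**Experimental design.** Write $H_\lambda(\theta)=\sum_x\lambda_x\dot\mu(x^\top\theta)xx^\top$. The cost of the oracle G-optimal design, and its worst-case value, are
$$g(\theta)=\min_\lambda\max_{x\in\mathcal X}\|x\|^2_{H_\lambda(\theta)^{-1}},\qquad G=\sup_{\theta\in\mathbb B_S}g(\theta).$$
The Kiefer–Wolfowitz theorem and (1) give $G\le4d\kappa$, but $G$ can be exponentially smaller.

**Definition 1.** A procedure is a *certified warmup* at level $\delta$ if both of the following hold.

1. For every $\theta_*\in\mathbb R^d$, it returns an inaccurate estimate with probability at most $\delta$.
2. For every $\theta_*\in\mathbb B_S$, it returns an accurate estimate with probability at least $1-\delta$.

Let $N_r$ be the smallest budget of an $r$-stage certified warmup at level $1/10$, and let $N_\infty=\min_rN_r$.

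The second requirement is the $\delta$-validity of Mason et al. (2022). The first says that a wrong guess for $S$ may lead to abstention but not to a false answer. The ratio $N_r/N_\infty$ is the price of using only $r$ stages.

### From oracle designs to a lookahead tree

Suppose we run the design that is optimal at a guess $\theta$, with $e^m$ times as many samples as that guess requires. Either this suffices, or some arm has a logit at least $m$ further from zero than predicted. The second outcome gives a halfspace that contains $\theta_*$ and lies at distance at least $m$ from $\theta$. As in the perceptron analysis, this can happen at most $S^2/m^2$ times.

A design needs only $O(d^2)$ arms, so it can fail in only $O(d^2)$ ways. One batch can therefore prepare for all sequences of $S^2/(rm^2)$ successive failures. The logarithm of the total overhead is of order
$$m+\Big\lfloor\frac{S^2}{rm^2}\Big\rfloor\log 2d,$$
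and the best choice of $m$ gives $O(\Phi)$.

Two lemmas let us carry this out without losing a power of $d$.

**Lemma 1.** For every $\theta$ there are nonnegative integers $(q_x)_{x\in\mathcal X}$, at most $2d^2$ of them nonzero, such that $V=\sum_xq_xxx^\top$ satisfies
$$\max_{x\in\mathcal X}\|x\|^2_{V^{-1}}\le1,\qquad\sum_x\frac{q_x}{\dot\mu(x^\top\theta)}\le32\log(2d)\,g(\theta).$$

We call such a vector a *plan* for $\theta$.

**Lemma 2.** Let $Y_1,Y_2,\dots$ be independent $\mathrm{Bernoulli}(\mu(u))$ variables, and let $\ell$ be the length of their initial constant run. Then $U=(2Y_1-1)\sum_{j=1}^{\ell}1/j$ satisfies $\mathbb EU=u$ and $\mathbb Ee^{|U-u|/2}\le C$.

**The tree.** Fix a slack $m>0$ and a cost cap $\Gamma$. Each node is a closed convex set $\mathcal V$, and the root is $\mathbb B_S$. The *center* of a node is its point $\theta$ of smallest norm, and we fix a plan for this center. For each arm $x$ in the plan and each $s\in\{\pm1\}$, the node has the child
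$$\mathcal V_{x,s}=\mathcal V\cap\{\theta':s\,x^\top\theta'\ge|x^\top\theta|+m\}.\tag{2}$$
We discard empty nodes and nodes whose center has $g(\theta)>\Gamma$.

**The experiment at a node.** Fix an integer $J$. For each arm $x$ in the plan, collect $Jq_x$ blocks of $\lceil Je^m/\dot\mu(x^\top\theta)\rceil$ pulls. If no block is constant, the statistic of Lemma 2 can be read from every block. The node then has the estimate
$$\hat\theta=(JV)^{-1}\sum_{\text{blocks }i}x_iU_i.\tag{3}$$

> **Algorithm 1: WILT (Warmup In a Lookahead Tree)**
>
> **Require:** $\mathcal X,S,r,\Gamma,\delta$.
>
> 1. Replace $r$ by $\min\{r,\lceil S^2\rceil\}$. Set $m=2\Phi$, $h=\lfloor S^2/(rm^2)\rfloor+1$ and $J=\lceil C(S+\log(K/\delta))\rceil$.
> 2. Start at the root. Abstain whenever the current node is a discarded one.
> 3. In each of $r$ stages:
>    - Run, in one batch, the experiments of the current node and of all nodes at most $h-1$ levels below it.
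>    - Repeat $h$ times: if the current node has no constant block, **return** (3). Otherwise pick a constant block, say of arm $x$, and move to $\mathcal V_{x,s}$, where $s=1$ for a block of ones and $s=-1$ for a block of zeros.
> 4. Abstain.

**Theoretical guarantees.** Let $\delta\le1/10$ and $\Lambda=S^2\log(2d)\,(S+\log(K/\delta))^2$.

**Theorem 3.** WILT uses at most $r$ stages and $C\Lambda e^{3\Phi}\Gamma$ pulls. For every $\theta_*$, it returns an inaccurate estimate with probability at most $\delta$. It returns an accurate estimate with probability at least $1-\delta$ whenever $\theta_*\in\mathbb B_S$ and
$$\Gamma\ge\min\big\{G,\ e^{\|\theta_*\|/2}g(\theta_*)\big\}.$$

**Corollary 4.** For every arm set and every $r$, with $\delta=1/10$,
$$cG\le N_\infty\le N_r\le C\Lambda G\,\exp\Big(\min\Big\{3\Phi,\ \frac{6d\log(2d)\log(2S)}{r}\Big\}\Big).$$

## 3 Arm Sets That Force Adaptivity

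The tree prepares for many failures that never occur. The next theorem shows that this cost cannot be avoided.

**Theorem 5.** Let $S\ge2$ and $d,r\ge1$. In each case below there is an arm set of dimension at most $d$, with $\log K\le CS$, that has the stated property.

(a) If $d\ge S^5$, then $N_r\ge S^{-C}e^{c\Phi}N_\infty$.

(b) If $L:=c\min\{d/r,(S^2/r)^{1/3}\}$ is at least $3$, then $N_\infty\le S^C$ and $N_r\ge e^L/10$.

Consider arm sets of dimension at most $d$ with $\log K\le CS$. For $d\ge S^5$, Corollary 4 and part (a) give our main result:
$$c\,\Phi-C\log S\ \le\ \log\sup_{\mathcal X}\frac{N_r}{N_\infty}\ \le\ 3\Phi+C\log S.\tag{4}$$
Up to powers of $S$, the price is therefore $\kappa^{\Theta(1/\sqrt r)}$ in unrestricted dimension and $\exp(\tilde\Theta((\log^2\kappa/r)^{1/3}))$ when $S^5\le d\le\mathrm{poly}(S)$. For $d<S^5$, part (b) and Corollary 4 show that the exponent is $\min\{d/r,(S^2/r)^{1/3}\}$, up to a factor $O(\log^2S)$ and an additive $O(\log S)$.

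The bounds also identify how many stages make the price polynomial in $S$. It suffices to have $O(\min\{d\log 2d,S^2\})$ stages, and $\Omega(\min\{d/\log S,S^2/\log^3S\})$ are necessary.

**Intuition.** Call an arm saturated if its logit is far from zero. A saturated arm reveals little beyond the sign of its logit. Our hard parameters store $r+1$ random codewords. An arm that reads a letter of codeword $i+1$ also contains a guess for codeword $i$, and it almost always returns zero if that guess is wrong. Each stage therefore uncovers only one codeword.

The main difficulty is to keep the oracle cost small on the whole ball, including at mixtures of hard parameters. We list every way in which a parameter can fail to resemble a hard one. For each, we add arms that are informative at that parameter but saturated at all hard parameters.

**Large alphabets.** To obtain the factor $\log d$, we store each letter by switching on one of $M$ coordinates. The failure "none of the $M$ coordinates is on" cannot be separated from the hard parameters by a single arm with adequate margin. We instead split a copy of the parameter into $M$ additive shares, each readable while its coordinate is off. If all coordinates are off, the oracle recovers the parameter. At a hard parameter one share is hidden, and the others reveal nothing.

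## 4 On the Dependence on the Instance and the Criterion

The benchmark $G$ is a worst case over the ball. The experiments of Mason et al. (2022) use a stronger benchmark, the oracle cost $g(\theta_*)$ at the true parameter. The next theorem shows how closely it can be approached.

**Theorem 6.** (a) For every arm set there is a sequential procedure with the following property. For every $\theta_*\in\mathbb B_S$, with probability at least $1-\delta$, it returns an accurate estimate within $C\Lambda\min\{G,\sqrt\kappa\,g(\theta_*)\}$ pulls.

(b) For $S\ge10$ there is an arm set with $d\le CS^3$ and $\log K\le CS$, and a finite family of parameters in $\mathbb B_S$ with $g(\theta)\le CS^8$, such that the following holds. Any procedure that is accurate with probability at least $1/2$ on each member of the family has budget at least $c\sqrt\kappa$.

By Theorem 3, one stage with budget $n$ already succeeds at every $\theta_*\in\mathbb B_S$ with $C\Lambda e^{3\Phi}\sqrt\kappa\,g(\theta_*)\le n$. When $\log d=o(S)$, adaptivity thus leaves the optimal exponent $1/2$ unchanged.

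**Other criteria.** A *criterion* is a continuous function $\varphi\ge0$ on positive semidefinite matrices that is monotone in the Loewner order and satisfies $\varphi(tH)=t\varphi(H)$ for $t>0$. Examples are $\det(H)^{1/d}$, $1/\operatorname{tr}H^{-1}$ and $\lambda_{\min}(H)$. Put
$$\varphi^*(\theta)=\max_\lambda\varphi(H_\lambda(\theta)),\qquad\underline\varphi=\inf_{\theta\in\mathbb B_S}\varphi^*(\theta).$$
By (1), the optimal design at an accurate estimate attains at least $e^{-2}\varphi^*(\theta_*)$. A warmup is therefore an adequate pilot for every criterion. Part (b) below shows that the lower bound persists even if the pilot only has to choose a good design.

**Theorem 7.** (a) For every arm set and criterion, there is a fixed design $\lambda$ such that, with $\Phi$ evaluated at $r=1$,
$$\varphi(H_\lambda(\theta_*))\ge\tfrac12e^{-3\Phi}\max\big\{\underline\varphi,\ \kappa^{-1/2}\varphi^*(\theta_*)\big\}\qquad\text{for all }\theta_*\in\mathbb B_S.$$

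(b) On the arm set of Theorem 5(b), consider any $r$-stage pilot with budget at most $e^L/10$ that outputs a design $\lambda$. For some $\theta_*\in\mathbb B_S$, with probability at least $1/2$, every criterion satisfies
$$\varphi(H_\lambda(\theta_*))\le800S^6e^{-L}\,\underline\varphi.$$

So the classical scheme of one pilot followed by one main experiment can require a pilot of size $\exp(\Omega(S^{2/3}))$, on a problem where a sequential pilot of polynomial size suffices.

# Supplementary Material

## A Impacts and Limitations

The lower bounds use specially constructed arm sets, and their absolute constants are small. They describe the growth in $S$, $d$ and $r$, and do not predict the cost of a particular small experiment. We do not determine the constant in the exponent of (4). For $d<S^5$, a polylogarithmic gap in the exponent remains.

The results concern warmup and design. Our hard arm sets contain arms with reward close to one, so they do not give lower bounds on batched regret.

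## B Related work

Locally optimal designs go back to Chernoff (1953). Their dependence on the parameter is usually handled by multi-stage and sequential sampling (Abdelbasit and Plackett 1983; Chaudhuri et al. 2015; Freise et al. 2023) or by maximin designs (Sitter 1992; Dette 1997). Braess and Dette (2007) showed that maximin designs can need arbitrarily many support points as the parameter set grows. Theorem 7(a) bounds the efficiency of maximin designs on every finite design space. We know of no earlier matching bounds on the trade-off between stages and samples in this setting.

Warmup phases for logistic bandits appear in Jun et al. (2021), Faury et al. (2022) and Mason et al. (2022). Sawarni et al. (2024) study regret under limited adaptivity, and Bae and Lee (2026) use a pilot sample for changing arm sets. The general guarantees in these works contain terms polynomial in $\kappa$. Zhou et al. (2025) give a sequential method for active logistic regression that is polynomially competitive with the best algorithm, for a prediction-error objective.

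Several ingredients of our proofs are borrowed:

- The depth bound is a perceptron argument (Novikoff 1962). Enumerating its possible runs is used for covering numbers by Zhang (2002), and a similar enumeration is used for core-sets by Bădoiu et al. (2002).
- Lemma 2 is a two-sided form of the inverse binomial estimator of a log probability (DeGroot 1959; van Opheusden et al. 2020).
- Revealing one hidden object per round is the standard pattern of parallel lower bounds (Nemirovski 1994; Balkanski and Singer 2018). Greedy codes and additive secret sharing are also standard.
- Nearly orthogonal arms, as in Theorem 6(b), appear in the logistic bandit lower bounds of Dong et al. (2019).

## C Proofs for Section 2

**Proof of Lemma 1.** By Carathéodory's theorem, some design $\lambda$ attaining $g=g(\theta)$ has at most $d(d+1)/2+1\le2d^2$ support points. Set $p_x=g\lambda_x\dot\mu(x^\top\theta)$ and $V_0=\sum_xp_xxx^\top$. Every arm then has $\|x\|^2_{V_0^{-1}}\le1$.

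Let $A=16\log(2d)$. Round each $Ap_x$ independently to a neighboring integer $q_x$, preserving its mean. The matrix $V_0^{-1/2}VV_0^{-1/2}$ is a sum of independent positive semidefinite matrices of norm at most one, and its mean is $AI$. By the matrix Chernoff inequality (Tropp 2012), its least eigenvalue is below $A/2$ with probability at most $de^{-A/8}\le1/4$.

By Markov's inequality, $\sum_xq_x/\dot\mu(x^\top\theta)>2Ag$ has probability at most $1/2$. Some outcome avoids both events, and it has the required properties. ∎

**Proof of Lemma 2.** Put $p=\mu(u)$ and $\bar p=1-p$. Then
$$\mathbb EU=\sum_{j\ge1}\frac{p^j-\bar p^{\,j}}{j}=\log\frac p{\bar p}=u.$$
By symmetry assume $p\ge1/2$. An initial run of exactly $j$ ones has probability $p^j\bar p$ and gives $|U-u|\le|\log(j\bar p)|+2$. An initial run of exactly $j$ zeros has probability $\bar p^{\,j}p$ and gives $|U-u|\le1+\log(j/\bar p)$. Hence
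$$\mathbb Ee^{|U-u|/2}\le e\sum_jp^j\bar p\,(j\bar p)^{1/2}+e\sum_jp^j\bar p\,(j\bar p)^{-1/2}+\sqrt e\sum_j2^{1/2-j}\sqrt j.$$
The first sum is at most one by Cauchy–Schwarz. The second is at most $\sqrt{\bar p}\int_0^\infty e^{-\bar pt}t^{-1/2}dt=\sqrt\pi$. The third is a finite constant. ∎

**Lemma 8.** The tree has depth at most $S^2/m^2$. If a node contains $\theta_*$ and has center $\theta$, then
$$\dot\mu(x^\top\theta)\ge e^{-\|\theta_*\|/2}\dot\mu(x^\top\theta_*)\qquad\text{for all }x\in\mathcal X.\tag{5}$$
In particular, $g(\theta)\le\min\{G,e^{\|\theta_*\|/2}g(\theta_*)\}$.

*Proof.* Every point $\theta'$ of a node with center $\theta$ satisfies $\theta^\top(\theta'-\theta)\ge0$. If $\theta'$ is the center of a child, (2) gives $\|\theta'-\theta\|\ge m$. Therefore $\|\theta'\|^2\ge\|\theta\|^2+m^2$, which bounds the depth.

Taking $\theta'=\theta_*$ instead gives $\|\theta-\theta_*/2\|\le\|\theta_*\|/2$. Thus $|x^\top\theta|\le|x^\top\theta_*|+\|\theta_*\|/2$, and (5) follows from (1). ∎

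**Proof of Theorem 3.** If Step 1 reduces $r$, the new value of $\Phi$ is at most one. So it suffices to treat $r\le\lceil S^2\rceil$.

*Budget.* A node has at most $(2d)^2$ children. If $\Phi=S/\sqrt r$, then $h=1$. Otherwise
$$(h-1)\log\big((2d)^2\big)\le\frac{S^2\log 2d}{2r\Phi^2}=\frac\Phi2.$$
In both cases the algorithm runs at most $Q=2re^{\Phi/2}$ experiments, and $\log Q\le CS$. By Lemma 1, each takes at most $64J^2e^{2\Phi}\log(2d)\Gamma$ pulls. This proves the budget bound.

*Accuracy.* Condition on the history before a stage, and fix a node whose experiment is run in that stage. Extend each block to an infinite independent sequence, and define (3) from these sequences. This ideal estimate equals the actual one whenever no block is constant.

For an arm $z$, the error of the ideal estimate is
$$\sum_ia_i(U_i-x_i^\top\theta_*),\qquad a_i=z^\top(JV)^{-1}x_i.$$
Lemma 1 gives $\sum_ia_i^2\le1/J$ and $|a_i|\le1/J$. By Lemma 2 and Bernstein's inequality for subexponential variables, the error exceeds one in absolute value with probability at most $2e^{-cJ}$. So, for every $\theta_*$, an inaccurate estimate is returned with probability at most $2KQe^{-cJ}\le\delta/2$.

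*Termination.* Call a block *misleading* if it is constant with sign $s$ although $s\,x^\top\theta_*<|x^\top\theta|+m$. Under this inequality, each pull gives the opposite outcome with probability at least
$$\mu(-|x^\top\theta|-m)\ge e^{-m}\dot\mu(x^\top\theta).$$
A block is therefore misleading with probability at most $2e^{-J}$. Since $g\le4de^S$ on $\mathbb B_S$, there are at most $CQJde^S\log(2d)$ blocks. As $d\le K$, a large enough constant in $J$ makes the probability of any misleading block at most $\delta/2$.

Suppose there is none, and that $\theta_*$ and $\Gamma$ satisfy the assumptions. Then every visited node contains $\theta_*$, so by Lemma 8 it is not discarded. If no estimate were returned, the walk would reach depth $rh>S^2/m^2$, contradicting Lemma 8. ∎

**Proof of Corollary 4.** *Lower bound.* Take a certified warmup with budget $n$, and fix $\theta\in\mathbb B_S$. Let $n_x$ be the expected pull counts under $\theta$, and put $H=\sum_xn_x\dot\mu(x^\top\theta)xx^\top$. There is a vector $v$ with
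$$\max_x|x^\top v|=3,\qquad v^\top Hv\le9n/g(\theta).$$
If $H$ is singular, take $v$ in its kernel. Otherwise use
$$\max_{v\ne0}\max_x\frac{(x^\top v)^2}{v^\top Hv}=\max_x\|x\|^2_{H^{-1}}\ge\frac{g(\theta)}n.$$
By the chain rule and (1), the KL divergence from the transcript under $\theta$ to that under $\theta+v$ is at most $e^3v^\top Hv/2$. The event that the output is accurate for $\theta$ has probability at least $0.9$ under $\theta$ and at most $0.1$ under $\theta+v$. The divergence is therefore at least one, and $n\ge cg(\theta)$.

*Upper bounds.* Theorem 3 with $\Gamma=G$ gives the exponent $3\Phi$. For the other exponent, we may assume that it is smaller than $3\Phi$ and that $r\le\lceil S^2\rceil$.

Modify the tree as follows. Take $m=1$, let the center of a node be its centroid, and replace the halfspace in (2) by $\{\theta':s\,x^\top(\theta'-\theta)\ge0\}$. Discard a node only if its volume is less than that of a ball of radius $1/2$.

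A cut through the centroid keeps at most a fraction $1-1/e$ of the volume (Grünbaum 1960), so the depth is at most $3d\log(2S)$. A cut made from a block that is not misleading keeps all points within distance one of $\theta_*$. The part of $\mathbb B_S$ within this distance contains a ball of radius $1/2$, so no visited node is discarded.

Take $h=\lfloor3d\log(2S)/r\rfloor+1$. The number of experiments is then at most $2r\exp(6d\log(2d)\log(2S)/r)$, and the rest of the proof of Theorem 3 applies unchanged. ∎

## D Proofs for Section 3

**Lemma 9.** Suppose each standard basis vector of $\mathbb R^d$ is a linear combination of arms with $|x^\top\theta|\le2$, with coefficients of $\ell_1$ norm at most $\Xi$. Then some design satisfies $H_\lambda(\theta)\succeq I/(10d^2\Xi^2)$. In particular, $g(\theta)\le10d^2\Xi^2$.

*Proof.* Let $\mathcal U$ be the set of these arms. For every $v$,
$$\max_{x\in\mathcal U}|x^\top v|\ge\frac{\|v\|_\infty}{\Xi}\ge\frac{\|v\|}{\Xi\sqrt d}.$$
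The Kiefer–Wolfowitz theorem gives a design on $\mathcal U$ with $\sum_x\lambda_x(x^\top v)^2\ge\max_{x\in\mathcal U}(x^\top v)^2/d$ for all $v$. Finally, $\dot\mu(2)>1/10$. ∎

### D.1 The construction

Fix $L\ge3$ and an integer $M$ with $2\le M\le e^L$. Set $k=\lceil40L/\log M\rceil$ and $R=10^5L$. Assume
$$2R^2\big(1+(r+1)k\big)\le S^2.\tag{6}$$

**The code.** A uniform word in $[M]^k$ agrees with a given word in more than $0.6k$ positions with probability at most $e^{-k\,\mathrm{kl}(0.6,1/M)}\le M^{-k/40}$, where $\mathrm{kl}$ is the Bernoulli KL divergence. Greedy selection therefore gives a code $\mathcal C\subset[M]^k$ with $|\mathcal C|\ge e^L$ whose distinct words agree in at most $0.6k$ positions.

**The main coordinates.** Let $d_0=1+(r+1)kM$. Denote the basis of $\mathbb R^{d_0}$ by $e_0$ and $e_{i,l,j}$, for $i\in[r+1]$, $l\in[k]$ and $j\in[M]$. The coordinates with a common $i$ form a *layer*. Those with a common $(i,l)$ form a *group*. For $\tau=(\tau_1,\dots,\tau_{r+1})\in\mathcal C^{r+1}$, put
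$$\phi_\tau=R\Big(e_0+\sum_{i,l}e_{i,l,\tau_i(l)}\Big).$$
A coordinate $(i,l,j)$ is *on* if $j=\tau_i(l)$, and *off* otherwise.

For a word $u\in[M]^k$ and $i\in[r+1]$, let $a_i(u)=\frac1k\sum_le_{i,l,u(l)}$. Then $a_i(u)^\top\phi_\tau/R$ is the fraction of positions where $u$ and $\tau_i$ agree. At level $i=0$ there is a single dummy codeword $\tau_0$, and we set $a_0(\tau_0)=e_0$.

For $0\le i\le r$, a codeword $\sigma$ at level $i$, and a coordinate $\alpha$ of layer $i+1$, define
$$y(i,\sigma,\alpha)=20\big(a_i(\sigma)-e_0\big)+e_\alpha.$$
If $\sigma=\tau_i$, then $y^\top\phi_\tau/R$ equals $1$ when $\alpha$ is on and $0$ when it is off. If $\sigma\ne\tau_i$, then $y^\top\phi_\tau/R\le-7$.

**The probes.** We use six families of vectors, where $\sigma$ always denotes a codeword.

| Type | Vector | Conditions | Label |
|---|---|---|---|
| 1 | $e_0-te_\alpha$ | $\alpha\ne0$, $\lvert t\rvert\le1/2$ | none |
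| 2 | $y(i,\sigma,\alpha)-te_0$ | $0.02\le\lvert t\rvert\le3$, $\lvert t-1\rvert\ge0.02$ | $(i,\sigma)$ |
| 3 | $a_i(u)-te_0$ | $i\ge1$, $t\in[0.9,2]$, and $u$ agrees with every codeword in fewer than $0.8k$ positions | none |
| 4 | $a_i(\sigma)-te_0$ | $i\ge1$, $t\in[0.7,2]$, and $\lvert t-1\rvert\ge0.001$ unless $i=r+1$ | $(i,\sigma)$ |
| 5 | $y(i,\sigma,\alpha)+e_{\alpha'}-te_0$ | $M=2$, $\{\alpha,\alpha'\}$ is a group, $\lvert t\rvert\le0.1$ | $(i,\sigma)$ |
| 6 | $y(i,\sigma,\alpha)-te_0$ | $\lvert t\rvert\le0.02$ | $(i,\sigma)$ |

Every probe has norm at most $35$. To form arms, we restrict $t$ to a $1/S$-net, of size $O(S)$, inside its allowed range. Moving $t$ to the net changes the inner product with any point of $\mathbb B_S$ by at most one.

The *cluster* of a probe $b$ consists of the arm $b/50$ and the arms $b/50+e/S$, where $e$ ranges over all standard basis vectors of the ambient space. Arms inherit the label of their probe.

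**The basic arm set.** Take $M=2$ and the ambient space $\mathbb R^{d_0}$. The arms are the clusters of types 1–5. The hard parameters are $\theta_\tau=\phi_\tau$.

**The arm set with shares.** Let $M$ be general, assume $L\ge4\log S$, and put $\epsilon=e^{-L/4}$. Add a basis vector $f_{\alpha,\beta}$ for each pair of main coordinates with $\alpha\ne0$. The dimension becomes $d_0^2$. The arms are:

- the clusters of types 1–4;
- the *share arms* $b/50$ and $b/50+f_{\alpha,\beta}/S$, for each type 6 probe $b$ with coordinate $\alpha$ and each $\beta$;
- the *sum arms* $\big(\epsilon e_\beta+\sum_{\alpha\in P}f_{\alpha,\beta}\big)/(SM)$, for each group $P$ and each $\beta$;
- the *weak arms* $\epsilon f_{\alpha,\beta}/S$.

Sum arms and weak arms have no label. The hard parameters are
$$\theta_\tau=\phi_\tau-\epsilon\sum_{\alpha\text{ on}}\sum_\beta(e_\beta^\top\phi_\tau)f_{\alpha,\beta}.$$

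In both sets, all arms have norm at most one. Also $\|\theta_\tau\|\le S$ by (6), where in the second set we use $\epsilon^2(r+1)k\le\epsilon^2S^2\le1$. Finally, $k\log M\le41L$, $d_0\le S^2M$ and $L\le S$ imply $\log K\le CS$.

### D.2 The oracle cost is small everywhere

**Lemma 10.** For every $\phi\in\mathbb R^{d_0}$, at least one of the following holds, before $t$ is restricted to the net.

1. A probe of type 1–4 is orthogonal to $\phi$.
2. We have $e_0^\top\phi\ne0$. Moreover, writing $\rho(b)=b^\top\phi/e_0^\top\phi$, there are $(i,\sigma)$ and a group $P$ of layer $i+1$ such that $|\rho(y(i,\sigma,\alpha))|\le0.02$ and $|\rho(e_\alpha)|\le0.04$ for all $\alpha\in P$.

*Proof.* Suppose neither holds. No type 1 probe is orthogonal to $\phi$, so $e_0^\top\phi\ne0$ and $|\rho(e_\alpha)|<2$ for all $\alpha$.

We show by induction that each level $i\le r$ has a codeword $\sigma$ with $|\rho(a_i(\sigma))-1|\le0.001$. This holds at level $0$. Assume it at level $i$. For each $\alpha$ in layer $i+1$, the values $\rho(y(i,\sigma,\alpha))$ and $\rho(e_\alpha)$ differ by at most $0.02$, so the former lies in $[-3,3]$. No type 2 probe is orthogonal to $\phi$, so it is within $0.02$ of $0$ or $1$. Hence $\rho(e_\alpha)$ is within $0.04$ of the same number.

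Since the second alternative fails, every group of this layer has a coordinate whose value is near $1$. Choosing one per group gives a word $u$ with $\rho(a_{i+1}(u))\in[0.96,1.04]$. No type 3 probe is orthogonal to $\phi$, so some codeword $\sigma'$ agrees with $u$ in at least $0.8k$ positions. It follows that
$$1.04\ge\rho(a_{i+1}(\sigma'))\ge0.8\cdot0.96-0.2\cdot0.04=0.76.$$
No type 4 probe is orthogonal to $\phi$, so $i+1\le r$ and $|\rho(a_{i+1}(\sigma'))-1|<0.001$. This continues the induction, and at $i=r$ it is a contradiction. ∎

**Lemma 11.** For the basic arm set, every $\theta\in\mathbb B_S$ has a design with $H_\lambda(\theta)\succeq I/(40S^6)$, and $G\le40S^6$. For the arm set with shares, $G\le90S^{10}M^6e^{L/2}$.

*Proof.* Apply Lemma 10 to the main coordinates of $\theta$. In the first alternative, some cluster has all logits in $[-2,2]$. Differences of its arms give every basis vector, so Lemma 9 applies with $\Xi=2S$.

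For the basic set, the second alternative makes a type 5 probe orthogonal to $\theta$, and the same argument applies. Since $d_0\le S^2$ in this case, the first claim follows.

For the set with shares, the second alternative provides share arms with logits in $[-2,2]$ for every $\alpha\in P$. Their differences give $f_{\alpha,\beta}$ for all $\alpha\in P$ and all $\beta$, each with coefficient norm $2S$. Sum arms and weak arms have norm at most $1/S$, so their logits always lie in $[-1,1]$.

Combining the sum arms of $P$ with these differences gives each $e_\beta$ with coefficient norm at most $3SM/\epsilon$. The weak arms give every $f_{\alpha,\beta}$ with coefficient norm $S/\epsilon$. Apply Lemma 9 with $\Xi=3SM/\epsilon$ and dimension $d_0^2\le S^4M^2$. ∎

### D.3 Each stage reveals one codeword

**Lemma 12.** On either arm set, let $\tau$ be uniform on $\mathcal C^{r+1}$, and run an $r$-stage procedure with budget $n\le e^L/10$ under $\theta_\tau$. The joint law of $\tau$ and the output is within total variation distance $1/3$ of a law under which $\tau$ is uniform and the output is independent of $\tau_{r+1}$.

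*Proof.* If a probe has $|b^\top\phi_\tau|\ge0.001R$, then every arm formed from it has a logit of the same sign and of magnitude at least $2L-1\ge L$. Call such an arm *saturated*. The table gives the following complete list of cases.

- Arms of types 1 and 3 are saturated, with signs that do not depend on $\tau$.
- An arm labeled $(i,\sigma)$ with $\sigma\ne\tau_i$ is saturated and negative.
- A cluster arm labeled $(i,\tau_i)$ with $i\le r$ is saturated, and $\tau_{i+1}$ determines its sign.
- A share arm labeled $(i,\tau_i)$ is saturated and positive if its coordinate $\alpha$ is on. If $\alpha$ is off, its share is zero and its logit is exactly $-tR/50$.
- Sum arms have logit zero, because each group has exactly one coordinate on.
- Weak arms have logits of magnitude at most $\epsilon^2$.
- We make no claim about arms labeled $(r+1,\tau_{r+1})$.

Let $\mathbb P$ be the true law. Define $\mathbb Q$ by making each saturated arm return its more likely outcome and each weak arm return a fair coin. The other arms are unchanged.

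For one pull, the KL divergence from the modified response to the true one is at most $\log(1+e^{-L})$ for a saturated arm and at most $\epsilon^4/8$ for a weak arm. Both are at most $e^{-L}$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{ne^{-L}/2}\le\sqrt{1/20}.$$

Define $\mathbb Q'$ from $\mathbb Q$ by one more change: in stage $s$, every arm whose label has level $i\ge s$ returns zero. Under $\mathbb Q'$, the responses in stage $s$ depend on $\tau$ only through $\tau_1,\dots,\tau_s$. By induction, the batch chosen in stage $s$ is independent of $(\tau_s,\dots,\tau_{r+1})$, and the output is independent of $\tau_{r+1}$.

We can couple $\mathbb Q$ and $\mathbb Q'$ to agree unless some stage $s$ pulls an arm labeled $(i,\tau_i)$ with $i\ge s$. Under $\mathbb Q'$, the expected number of such pulls is at most $n/|\mathcal C|\le1/10$. Hence $\mathrm{TV}(\mathbb P,\mathbb Q')\le\sqrt{1/20}+1/10<1/3$. ∎

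**Proof of Theorem 5.** If two hard parameters have different last codewords, some type 4 arm has logits under them that differ by at least $0.4R/50>2$. No estimate is accurate for both. By Lemma 12, a procedure with budget at most $e^L/10$ is accurate with average probability at most $1/3+e^{-L}<1/2$. Both arm sets therefore satisfy
$$N_r\ge e^L/10.$$
Corollary 4 with $\lceil S^2\rceil$ stages and $\log K\le CS$ also gives $N_\infty\le CS^5G$. It remains to choose the parameters.

*(b)* Use the basic set with the stated $L$. Here $k\le60L$, so the left side of (6) is at most $CrL^3$, and $d_0\le241rL$. For a small enough constant in the definition of $L$, condition (6) holds and $d_0\le d$. Lemma 11 gives $N_\infty\le CS^{11}$.

*(a)* Let $L=c_0\Phi$ for a small constant $c_0\le1$. If $L<100\log S$, the claim follows from $N_r\ge N_\infty$ on a one-point arm set. Otherwise $S$ and $L$ are large enough that
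$$M=\big\lfloor\min\{d^{1/10},e^{L/40}\}\big\rfloor\ge2.$$
Use the set with shares. Since $\log M\ge c\min\{\log 2d,L\}$, the left side of (6) is at most
$$C\Big(rL^2+\frac{rL^3}{\log 2d}\Big)\le C(c_0^2+c_0^3)S^2.$$
So (6) holds for small $c_0$. The dimension is at most $S^4M^2\le d$, because $d\ge S^5$. Lemma 11 gives $G\le90S^{10}e^{0.65L}$, and therefore
$$N_r/N_\infty\ge cS^{-15}e^{L/3}.\qquad∎$$

## E Proofs for Section 4

**Proof of Theorem 6.** *(a)* Run WILT with $r=\lceil S^2\rceil$ and $\Gamma=1,2,4,\dots$, stopping at the first returned estimate or after the first run with $\Gamma\ge4de^S$. There are at most $C(S+\log 2d)$ runs. Dividing $\delta$ equally among them changes $\Lambda$ by a constant factor. Since $\Phi\le1$ and the budgets grow geometrically, Theorem 3 gives the claim.

*(b)* Let $p=\lceil e^S\rceil$. By Hoeffding's inequality for random sign vectors, there are unit vectors $v_1,\dots,v_p$ in dimension $O(S^3)$ with $|v_i^\top v_j|\le1/S$ for $i\ne j$. Put
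$$b_j=\frac{1-1/S}{\sqrt2}(1,v_j),\qquad\theta_j=\frac S{\sqrt2}(-1,v_j).$$
The $j$-th cluster of arms consists of $b_j$ and of $b_j+e/S$ for all basis vectors $e$. Under $\theta_j$, this cluster has logits in $[-1,1]$, so Lemma 9 gives $g(\theta_j)\le CS^8$. All other arms have logits at most $2-S/2\le-3$. In particular, an accurate estimate identifies $j$.

Draw $j$ uniformly, and couple a procedure with budget $n$ to its run on all-zero responses. That run is independent of $j$. It touches cluster $j$, or returns an estimate accurate for $\theta_j$, with probability at most $(n+1)/p$. The probability that some pull outside cluster $j$ returns a one is at most $ne^{2-S/2}$. Success with probability $1/2$ therefore requires
$$(n+1)e^{-S}+ne^{2-S/2}\ge1/2,$$
which gives $n\ge c\sqrt\kappa$. ∎

**Proof of Theorem 7.** *(a)* Build the tree with $m=2\Phi$ and no cost cap. At a center $\theta$, replace the plan by a $\varphi$-optimal design $\lambda^\theta$ with at most $2d^2$ support points. By Lemma 8 and the count in the proof of Theorem 3 with $r=1$, the whole tree has at most $2e^{\Phi/2}$ nodes. Let $\lambda$ be the average of their designs.

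Starting at the root, move to a child containing $\theta_*$ for as long as one exists. Let $\theta$ be the center of the last node. Every arm in the support of $\lambda^\theta$ satisfies $|x^\top\theta_*|<|x^\top\theta|+m$. By (1),
$$H_\lambda(\theta_*)\succeq\tfrac12e^{-\Phi/2}e^{-m}H_{\lambda^\theta}(\theta).$$
Thus $\varphi(H_\lambda(\theta_*))\ge\frac12e^{-3\Phi}\varphi^*(\theta)$. Finally, $\varphi^*(\theta)\ge\underline\varphi$ by definition, and $\varphi^*(\theta)\ge\kappa^{-1/2}\varphi^*(\theta_*)$ by (5).

*(b)* In the basic set, every arm not labeled $(r+1,\tau_{r+1})$ is saturated under $\theta_\tau$. If $\lambda$ is independent of $\tau_{r+1}$, it follows that
$$\mathbb E\operatorname{tr}H_\lambda(\theta_\tau)\le e^{-L}+1/|\mathcal C|\le2e^{-L}.$$
By Markov's inequality and Lemma 12, the actual output satisfies $H_\lambda(\theta_\tau)\preceq20e^{-L}I$ with probability at least $1-1/10-1/3>1/2$, on average over $\tau$. The same then holds for some fixed $\tau$. On this event $\varphi(H_\lambda(\theta_\tau))\le20e^{-L}\varphi(I)$, while Lemma 11 gives $\underline\varphi\ge\varphi(I)/(40S^6)$. ∎
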